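# Approximate Conditional Covariance Minimization via Random Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an approximation algorithm for choosing $m$ of $d$ features to minimize the trace of the conditional covariance operator. With probability at least $1/2$, it returns at most $(1+\varepsilon)m$ features whose excess conditional covariance is within a factor $O((1+\chi)/\varepsilon^2)$ of the best attainable with $m$. It needs $O(m\log d+m\chi/\varepsilon)$ evaluations of the objective, and we quantify the effect of errors in them. The response may have interactions of any order.

The parameter $\chi$ depends only on the law of the features and on a deletion rule. It is bounded independently of $d$ for well-conditioned log-concave laws, and for bounded-degree Markov random fields whose conditional Gibbs samplers have a uniform spectral gap. For Gaussian features with a known covariance of condition number $\kappa$ we obtain $\chi=\kappa-1$. For small fixed $\varepsilon$, this linear dependence is optimal unless $\mathrm{NP}=\mathrm{RP}$. For the same families of laws, we prove that the relevant features always receive a dimension-free share of the Shapley effects.

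## 1 Introduction

A small set of features that predicts nearly as well as the full set makes a model cheaper to use and easier to interpret. Finding one is a combinatorial problem with two distinct difficulties. Features can interact, so that they are useful only together. They can also be dependent, so that one substitutes for another.

Chen, Stern, Wainwright and Jordan [9], building on Fukumizu et al. [14], proposed a criterion that accounts for both effects: the trace of the conditional covariance operator. They showed that its exact minimizer over subsets of size $m$ is consistent. Since that minimizer is NP-hard to compute, they optimized a nonconvex relaxation, for which they gave no approximation guarantee. Later work on continuous feature weights proves recovery of main effects and hierarchical interactions [23, 24, 27], generally under independence assumptions. The guarantee for forward selection in [4] assumes that every insufficient set can be improved by one feature.

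The approximation guarantees we know of handle one of the two difficulties at a time. For linear models with dependent features, Das and Kempe [13] bounded the loss of greedy selection in terms of eigenvalues. Axiotis and Sviridenko [3] matched the best $m$ features using $O(\kappa m)$, where $\kappa$ is a condition number. Lin et al. [18] showed that this size is nearly optimal under a small-set expansion hypothesis.

For arbitrary functions of independent bits, Blais et al. [6] used submodular minimization to approximate both size and error within constant factors. Iyer et al. [16] repeatedly sampled coordinates according to their normalized influences, which in that setting are Shapley effects [20]. With dependent features, submodularity fails and irrelevant features acquire positive Shapley effects [15, 26].

In this paper, we treat both difficulties together. Our algorithm deletes features in random order until the objective crosses a random level, and keeps the feature that caused the crossing. Under two conditions on the law of the features, it achieves a constant-factor approximation with $(1+\varepsilon)m$ features. We verify the conditions, with dimension-free constants, for broad discrete and continuous families. The sampling scheme descends from [16], and the use of bisection to locate a variable from [7]. The new ingredient is a bound on how fast importance leaks to irrelevant features during deletion.

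## 2 Formulating approximate feature selection

Let $X=(X_1,\dots,X_d)$, $d\ge2$, take values in a product of standard Borel spaces. Let $k_Y$ be a kernel on the responses with a separable RKHS and $\mathbb E\,k_Y(Y,Y)<\infty$, and put $\psi(Y)=k_Y(\cdot,Y)$. For $R\subseteq[d]$, write $P_R=\mathbb E[\,\cdot\mid X_R]$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Define

$$J(R)=\|\psi(Y)-P_R\psi(Y)\|^2,\qquad Q(R)=J(R)-J([d]).$$

If the RKHS on $X_R$ plus the constants is dense in $L^2$, then $J(R)=\operatorname{Tr}\Sigma_{YY|X_R}$ [14]. With $f=\mathbb E[\psi(Y)\mid X]$, we have $Q(R)=\|f-P_Rf\|^2$. For a linear $k_Y$, this is the excess squared prediction error. For a characteristic $k_Y$, it vanishes exactly when $Y$ and $X$ are conditionally independent given $X_R$.

### 2.1 From an approximation perspective

Our benchmark is

$$Q_m^*=\min_{|S|\le m}Q(S),\qquad m\ge1.$$

We do not assume that $Q_m^*=0$.

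Stepwise methods can miss this benchmark by an unbounded factor, even for independent standard normal features. Let $I$ and $I'$ be disjoint sets of $2m$ indices outside $[m]$, let $k_Y$ be linear, and take

$$Y=X_1X_2+\frac1{\sqrt m}\sum_{j=3}^mX_j+\sqrt{\frac2m}\prod_{j\in I}X_j+\frac1m\sum_{j\in I'}X_j .$$

Then $Q_m^*\le4/m$. With a budget of at most $2m$ features, forward selection never takes $X_1$ or $X_2$, so it ends with $Q\ge1$. Backward elimination discards $X_3,\dots,X_m$ before touching $I$, so it ends with $Q\ge1-2/m$.

### 2.2 From an attribution perspective

Delete all the features in a uniformly random order. The *Shapley effect* $\varphi_j$ is the expected increase in $Q$ when feature $j$ is deleted [12, 20]. These numbers are nonnegative and sum to $Q(\emptyset)$.

Suppose that $f$ depends only on $X_S$. For independent features, all of the total goes to $S$. For dependent features, almost none of it need go there. For example, let $Y=X_1\sim N(0,1)$ and $X_j=X_1+\xi_j$ for $j\ge2$, with independent standard normal $\xi_j$. Then $Q(\emptyset)=1$, but

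$$\varphi_1=\frac1d\sum_{r=1}^d\frac1r . \tag{1}$$

We ask which feature laws exclude this behavior for every response.

## 3 Dependence among the features

For a square-integrable function $g$ of $X$ and $j\in R$, let

$$Q_g(R)=\|g-P_Rg\|^2,\qquad \Delta_j^g(R)=Q_g(R\setminus j)-Q_g(R)=\|(P_R-P_{R\setminus j})g\|^2 .$$

A *deletion rule* assigns a rate $r_j(R)>0$ to every $j\in R\subseteq[d]$. Our default is the *uniform rule* $r\equiv1$.

We call the law of $X$ *$(a,b)$-regular* for a rule if the following two conditions hold.

- **(A)** For all $g$ and all $T\subseteq R$,
$$Q_g(T)-Q_g(R)\le a\sum_{j\in R\setminus T}r_j(R)\,\Delta_j^g(R).$$
- **(B)** For all $S,R\subseteq[d]$ and all $g$ that depend only on $X_S$,
$$\sum_{j\in R\setminus S}r_j(R)\,\Delta_j^g(R)\le b\,Q_g(R).$$

We write $\chi=ab$. Condition (A) says that information carried by a group is visible in single deletions. Condition (B) says that irrelevant features matter only in proportion to the information already lost.

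Neither condition involves $Y$, and both are invariant under bimeasurable transformations of individual features. It suffices to check them for real-valued $g$, since one can sum over an orthonormal basis. Independent features are $(1,0)$-regular for the uniform rule.

Our first sufficient condition applies to features of any type. We say that $X$ has *Efron–Stein constant* $a$ if

$$\mathbb E\operatorname{var}(g\mid X_T)\le a\sum_{j\notin T}\mathbb E\operatorname{var}(g\mid X_{-j})\quad\text{for all } g\text{ and }T. \tag{2}$$

Equivalently, the Gibbs sampler that updates each free coordinate at unit rate has spectral gap at least $1/a$, whichever coordinates are held fixed.

For $i\ne j$, let

$$c_{ij}=\|P_{-i}P_{-j}-P_{-\{i,j\}}\|_{\rm op}\in[0,1],$$

where a minus sign denotes the complement. This is the maximal correlation of $X_i$ and $X_j$ given all the other features. Put $c_{ii}=0$, and let $\gamma$ be the spectral norm of the matrix $(c_{ij})$.

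**Lemma 1.** *If (2) holds, then $X$ is $(a,a^2\gamma^2)$-regular for the uniform rule. If $X$ has a positive density with respect to a product measure and $\gamma<1$, then (2) holds with $a=1/(1-\gamma)$.*

In a Markov random field of maximum degree $D$, non-neighbors have $c_{ij}=0$, so $\gamma\le D$. Inequality (2) is known with a dimension-free constant for many such fields. Examples are the Ising and hard-core models with fixed parameters in the interior of the tree-uniqueness regime [11].

Our second sufficient condition allows dense interactions among continuous features.

**Lemma 2.** *Let $X$ have density $e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. Put $\kappa=\beta/\alpha$. Then $X$ is $(\kappa,\kappa-1)$-regular for the uniform rule. If $X$ is Gaussian, it is also $(1/\alpha,\beta-\alpha)$-regular for the* precision rule

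$$r_j(R)=1/\operatorname{var}(X_j\mid X_{R\setminus j}).$$

The precision rule orders the features as randomly pivoted Cholesky factorization [10] would on the inverse covariance matrix. The two lemmas give the following values. All proofs are in the appendix.

| Law of the features | Rule | $\chi$ |
|---|---|---|
| Positive density, $\gamma<1$ | uniform | $\gamma^2/(1-\gamma)^3$ |
| Markov field of degree $D$ satisfying (2) | uniform | $a^3D^2$ |
| Log-concave, condition number $\kappa$ | uniform | $\kappa(\kappa-1)$ |
| Gaussian, condition number $\kappa$ | precision | $\kappa-1$ |

## 4 Proposed method

We first answer the question of Section 2.2. Define

$$s(\chi)=1-\chi\log(1+1/\chi),\qquad s(0)=1.$$

**Theorem 3 (Shapley share).** *Let $X$ be $(a,b)$-regular for the uniform rule. If $f$ depends only on $X_S$, then*

$$\sum_{j\in S}\varphi_j\ \ge\ s(\chi)\sum_{j=1}^d\varphi_j,\qquad\text{where}\quad s(\chi)\ge\frac1{2(1+\chi)} .$$

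*For arbitrary $f$ and $S$,*

$$\Big(\sum_{j\in S}\varphi_j\Big)^{1/2}\ge\Big(s(\chi)\,[Q(\emptyset)-Q(S)]\Big)^{1/2}-Q(S)^{1/2}.$$

The bound involves neither $d$, nor $|S|$, nor the order of the interactions in $f$. For the laws of Lemma 2, the share is at least $1/(2\kappa^2)$. Polynomial decay in $\kappa$ is unavoidable: after rescaling $X_1$, example (1) has $\kappa\le4d$ and share of order $(\log d)/d$.

Thus a feature sampled in proportion to its Shapley effect is relevant with constant probability. By stopping the deletions early, we can bring that probability close to one.

The *deletion process protecting $T$* is the Markov chain $(R_t)_{t\ge0}$ that starts at $[d]$ and, in state $R$, removes each $j\in R\setminus T$ at rate $r_j(R)$. Our algorithm uses this process together with an estimate $\hat J$ of $J$.

**Algorithm (random deletion).** The inputs are a size $k$, a horizon $\tau$ and a number of trials $N$. Start with $T=\emptyset$. Perform the following trial up to $N$ times, stopping early if $|T|=k$ or $\hat J(T)\le\hat J([d])$. Then return $T$.

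1. Draw a level $u$ uniformly from $(\hat J([d]),\hat J(T))$.
2. Independently, run the deletion process protecting $T$ until time $\tau$. Let $[d]=R^0\supset R^1\supset\dots\supset R^\ell$ be the sets visited.
3. If $\hat J(R^\ell)>u$, use bisection to find an $i$ with $\hat J(R^{i-1})\le u<\hat J(R^i)$. Add the element of $R^{i-1}\setminus R^i$ to $T$.

**Theorem 4 (Approximation guarantee).** *Let $X$ be $(a,b)$-regular for the rule used, and suppose that $|\hat J(R)-J(R)|\le\eta$ for every $R$. Fix $\varepsilon\in(0,1]$ and set*

$$K=1+\frac{40\chi}{\varepsilon},\qquad k=\lfloor(1+\varepsilon)m\rfloor,\qquad \tau=\frac{\varepsilon}{40b},\qquad N=\lceil5mK\rceil,$$

*with $\tau=\infty$ if $b=0$. The algorithm evaluates $\hat J$ at most $1+N+k(1+\lceil\log_2d\rceil)$ times and returns at most $(1+\varepsilon)m$ features. With probability at least $1/2$,*

$$Q(T)\le\frac{60K}{\varepsilon}\,\big(Q_m^*+m\eta\big). \tag{3}$$

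Any regression method that estimates the risks $J(R)$ accurately can supply $\hat J$. In particular, we can use the empirical objective of [9]. Given $n$ i.i.d. samples and a kernel $k_R$ on each $X_R$, let $G_R$ and $G_Y$ be the centered Gram matrices, and define

$$\hat J(R)=\lambda\operatorname{Tr}\big[G_Y(G_R+n\lambda I_n)^{-1}\big]. \tag{4}$$

**Theorem 5 (Guarantee for the kernel objective).** *Let $X$ be $(a,b)$-regular for a rule that does not depend on the sample. Let $k_Y$ and all the $k_R$ be bounded by $1$ and have separable RKHSs. Fix $\eta\in(0,1]$, $\delta\in(0,1/2)$ and $M\ge1$. Suppose that for every $R$ there are an operator $W_R$ with $\|W_R\|_{\rm HS}\le M$ and a constant vector $v_R$ such that*

$$\|P_Rf-W_Rk_R(\cdot,X_R)-v_R\|^2\le\eta/4 .$$

*Run the algorithm on (4), with $\lambda=\eta/(4M^2)$ and the parameters of Theorem 4. There is an absolute constant $C$ such that, if*

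$$n\ge C\,M^4\eta^{-4}\big(m\log d+\log(N/\delta)\big),$$

*then (3) holds with probability at least $1/2-\delta$.*

For bounded characteristic kernels $k_R$, a finite $M$ exists for every $\eta$. It measures the difficulty of the regressions, including those on large subsets, and it can grow rapidly with $d$. The theorem reduces selection to prediction, and does not remove the statistical cost of prediction.

## 5 Computational issues

**Running time.** With a Gaussian kernel, one evaluation of (4) costs $O(n^2d+n^3)$ operations. For fixed $\chi$ and $\varepsilon$, our algorithm makes $O(m\log d)$ evaluations. Forward selection makes order $md$.

**Choice of parameters.** The uniform rule needs no model of the features, and upper bounds on $a$ and $b$ suffice. The precision rule needs their covariance. Rates that are correct within a factor of two increase $\chi$ by at most a factor of four.

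**Confidence.** In the setting of Theorem 4, one can repeat the algorithm $t$ times and keep the output with the smallest $\hat J$. This reduces the failure probability to $2^{-t}$ and adds $2\eta$ to (3).

**Limits of the guarantee.** The next result addresses the number of evaluations, the need for a condition on the features, and the size of the factor.

**Proposition 6.**

1. *Suppose that an algorithm sees only exact values of $J$, makes at most $L$ evaluations, and returns at most $2m\le d$ features. There is an instance with independent features and $Q_m^*=0$ on which $\mathbb P(Q(T)<1)\le2^L(2m/d)^m$.*
2. *Suppose instead that it returns at most $d/2$ features. There is an instance with dependent features and $Q_m^*=0$ on which $\mathbb P(Q(T)<1)\le(L+1)2^{-m}$.*
3. *There are absolute constants $\varepsilon_1,c>0$ such that the following holds for every integer $\kappa\ge1/c$. Consider jointly Gaussian $(X,Y)$ with a given rational covariance, linear $k_Y$, and $\operatorname{cov}(X)$ of condition number at most $\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, on all such instances and with probability at least $1/2$, a set with $|T|\le(1+\varepsilon_1)m$ and $Q(T)\le c\kappa\,Q_m^*$.*

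By the first part, $m\log_2(d/2m)-1$ evaluations are necessary for any finite factor. By the third, the factor $O(\kappa)$ for Gaussian features is optimal up to a constant for each fixed $\varepsilon\le\varepsilon_1$.

## 6 Conclusion

We have shown that, for regular feature laws, conditional covariance minimization can be approximated within a dimension-free factor from a small number of accurate evaluations of its objective. The guarantee allows arbitrary interactions and does not require an exactly sufficient subset. The same argument limits how much Shapley importance can pass to irrelevant features.

Two gaps remain for log-concave laws. Outside the Gaussian case, the best factor lies between order $\kappa$ and order $\kappa^2$. The worst Shapley share lies between order $\kappa^{-2}$ and order $\kappa^{-1}\log\kappa$. We have not optimized the numerical constants or tested the method empirically.

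## A Appendix

Throughout, $H_R=L^2(X_R)$ and $A_j=I-P_{-j}$, so that $\|A_jg\|^2=\mathbb E\operatorname{var}(g\mid X_{-j})$.

### A.1 Proof of Lemma 1

We first show that, for $i\ne j$,

$$\|A_iA_jh\|\le c_{ij}\|A_jh\|\quad\text{whenever } h\in H_{-i}. \tag{5}$$

Subtracting $P_{-\{i,j\}}h$ from $h$ changes neither side, so assume that this projection is zero. Let $F=P_{-i}P_{-j}-P_{-\{i,j\}}$ and $B=FF^*$, so that $0\preceq B\preceq c_{ij}^2I$. Then $Bh=P_{-i}P_{-j}h$ and $A_iA_jh=-A_iP_{-j}h$. Hence

$$\|A_jh\|^2=\langle h,(I-B)h\rangle,\qquad \|A_iA_jh\|^2=\|P_{-j}h\|^2-\|Bh\|^2=\langle h,B(I-B)h\rangle .$$

This gives (5).

*Condition (A).* Let $h=P_Rg$. Then $A_ih=0$ for $i\notin R$. For $j\in R$, we have $\|A_jh\|^2\le\Delta_j^g(R)$, because $H_{R\setminus j}\subseteq H_{-j}$. Since $Q_g(T)-Q_g(R)=\|h-P_Th\|^2$, applying (2) to $h$ proves (A).

*Condition (B).* Let $g\in H_S$ and $h=P_Rg$. Put

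$$z=\sum_{j\in R\setminus S}A_jh,\qquad E=\sum_{j\in R\setminus S}\|A_jh\|^2=\langle h,z\rangle .$$

For $j\notin S$ we have $A_jg=0$, so $\langle g,z\rangle=0$. Also $h-g\perp H_R$. Therefore

$$E=\langle h-g,\,z-P_Rz\rangle\le Q_g(R)^{1/2}\,\|z-P_Rz\| .$$

For $i\notin R$, we have $h\in H_{-i}$. Thus (2) and (5) give

$$\|z-P_Rz\|^2\le a\sum_{i\notin R}\|A_iz\|^2\le a\sum_{i\notin R}\Big(\sum_{j\in R\setminus S}c_{ij}\|A_jh\|\Big)^2\le a\gamma^2E .$$

It follows that $E\le a\gamma^2Q_g(R)$. Finally, (2) applied to $h$ with $T=R\setminus j$ gives $\Delta_j^g(R)\le a\|A_jh\|^2$. Summing over $j\in R\setminus S$ proves (B) with $b=a^2\gamma^2$.

*The case $\gamma<1$.* This part is a known type of angle criterion for a spectral gap [17, 22]. We include the argument.

Let $\Pi$ be the projection onto $(H_{-i}+H_{-j})^\perp$. The range of the projection $A_j-\Pi$ is the closure of $A_jH_{-i}$. By (5), every $v$ in that range satisfies $\|A_iv\|\le c_{ij}\|v\|$. Consequently,

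$$\langle A_ig,A_jg\rangle=\|\Pi g\|^2+\langle(A_i-\Pi)g,(A_j-\Pi)g\rangle\ge-c_{ij}\|A_ig\|\,\|A_jg\| .$$

For $\mathcal L=\sum_{j\notin T}A_j$, summation gives $\mathcal L^2\succeq(1-\gamma)\mathcal L$. The spectrum of $\mathcal L$ therefore lies in $\{0\}\cup[1-\gamma,\infty)$.

The kernel of $\mathcal L$ is $\bigcap_{j\notin T}H_{-j}$. The law of $X$ has the same null sets as a product measure, so this intersection is $H_T$. Hence $\mathcal L\succeq(1-\gamma)(I-P_T)$, which is (2). ∎

### A.2 Proof of Lemma 2

*Condition (A).* Consider a probability density $e^{-U}$ on $\mathbb R^p$, with $U$ smooth, $\nabla^2U\succeq\alpha I$ and $\partial_{jj}U\le w_j$. We claim that, under this law,

$$\alpha\operatorname{var}(g)\le\sum_jw_j\|A_jg\|^2 . \tag{6}$$

Such bounds for the Gibbs sampler are due to Amit [1] for Gaussians and to Ascolani et al. [2] for log-concave laws. We give a short proof by the standard $L^2$ duality method.

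Let $L_j=-\partial_{jj}+(\partial_jU)\partial_j$ and $L=\sum_jL_j$. For $v\in C_c^\infty$, integration by parts gives $P_{-j}L_jv=0$ and

$$\|L_jv\|^2=\|\partial_{jj}v\|^2+\mathbb E[\partial_{jj}U\,(\partial_jv)^2],$$

$$\|Lv\|^2=\sum_{i,j}\|\partial_{ij}v\|^2+\mathbb E[\nabla v^\top\nabla^2U\,\nabla v].$$

Since $w_j\ge\alpha$, these identities imply $\sum_j\|L_jv\|^2/w_j\le\|Lv\|^2/\alpha$. By Cauchy–Schwarz,

$$\langle g,Lv\rangle^2=\Big(\sum_j\langle A_jg,L_jv\rangle\Big)^2\le\frac{\|Lv\|^2}{\alpha}\sum_jw_j\|A_jg\|^2 .$$

The operator $L$ is essentially self-adjoint on $C_c^\infty$, and the kernel of its closure consists of the constants [5, Chapter 3]. The functions $Lv$ are therefore dense among the centered $L^2$ functions. This proves (6).

Apply (6) with $w_j=\beta$ to the conditional law of $X_{-T}$ given $X_T$, and average over $X_T$. This gives (2) with $a=\kappa$, and (A) follows as in Section A.1.

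For Gaussian $X$, apply (6) instead to $P_Rg$ under the law of $X_{R\setminus T}$ given $X_T$. The precision matrix of this law is a principal submatrix of $\operatorname{cov}(X_R)^{-1}$. It dominates $\alpha I$, and its diagonal entries are the precision rates $r_j(R)$. This gives (A) with $a=1/\alpha$.

*Condition (B).* By density, we may assume that $g\in H_S$ is bounded. Let $e^{-V_R}$ be the density of $X_R$. Marginals of log-concave functions are log-concave [8], and $V(x)-\alpha|x_R|^2/2$ is convex. Hence $\nabla^2V_R\succeq\alpha I$.

The gradient of $V$ grows at most linearly and $e^{-V}$ has Gaussian tails, so we may differentiate under the integral. This yields

$$\operatorname{cov}(\nabla_RV\mid X_R)=\mathbb E[\nabla^2_{RR}V\mid X_R]-\nabla^2V_R\preceq(\beta-\alpha)I .$$

Let $h=P_Rg$. For $j\in R\setminus S$, the function $g$ does not depend on $x_j$, so

$$\partial_jh=-\operatorname{cov}(g,\partial_jV\mid X_R).$$

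Apply Cauchy–Schwarz in each unit direction supported on $R\setminus S$. We obtain

$$\sum_{j\in R\setminus S}(\partial_jh)^2\le(\beta-\alpha)\operatorname{var}(g\mid X_R).$$

Put $\alpha_j=\inf\partial_{jj}V_R$. A density on the line whose potential has second derivative at least $\alpha_j$ satisfies the Poincaré inequality with constant $1/\alpha_j$ [8]. Applied to $X_j$ given $X_{R\setminus j}$, this gives $\alpha_j\Delta_j^g(R)\le\mathbb E(\partial_jh)^2$. Therefore

$$\sum_{j\in R\setminus S}\alpha_j\,\Delta_j^g(R)\le(\beta-\alpha)\,Q_g(R).$$

In general $\alpha_j\ge\alpha$, which gives $b=\kappa-1$ for the uniform rule. For Gaussian $X$, the number $\alpha_j$ equals the precision rate, which gives $b=\beta-\alpha$. ∎

### A.3 Proof of Theorem 3

We begin with facts that hold for any rule and any protected set $T$. Let $\Phi_I^g(t)$ be the expected total increase in $Q_g$ caused, up to time $t$, by deleting members of $I$. Since $(R_t)$ is a finite Markov chain,

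$$\Phi_I^g(t)=\int_0^t\mathbb E\sum_{j\in(I\cap R_{t'})\setminus T}r_j(R_{t'})\,\Delta_j^g(R_{t'})\,dt' .$$

Write $G_g(t)=\Phi_{[d]}^g(t)=\mathbb E\,Q_g(R_t)$. This function is nondecreasing, starts at zero and tends to $Q_g(T)$.

The law of the chain does not depend on $g$. Thus $\Phi_I^g(t)$ is a nonnegative quadratic form in $g$, bounded by $\|g\|^2$. Its square root is a seminorm, so

$$\Big|\sqrt{\Phi_I^f(t)}-\sqrt{\Phi_I^g(t)}\Big|\le\|f-g\| . \tag{7}$$

Conditions (A) and (B) give, respectively,

$$G_g'(t)\ge\frac{Q_g(T)-G_g(t)}{a}\quad\text{for all } g, \tag{8}$$

$$\frac{d}{dt}\Phi_{S^c}^g(t)\le b\,G_g(t)\quad\text{for } g\in H_{S\cup T}. \tag{9}$$

Now take the uniform rule and $T=\emptyset$. The deletion order is a uniform permutation, so $\sum_{j\in S}\varphi_j=\Phi_S^f(\infty)$.

Let $g\in H_S$ be nonconstant, scaled so that $Q_g(\emptyset)=1$. Then $G_g(t)<1$ for finite $t$, because with positive probability nothing has been deleted. By (8), (9) and the trivial bound $(\Phi_{S^c}^g)'\le G_g'$,

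$$\frac{d}{dt}\Phi_{S^c}^g\le G_g'\,\min\Big\{1,\frac{\chi G_g}{1-G_g}\Big\}.$$

Integrating gives

$$\Phi_{S^c}^g(\infty)\le\int_0^1\min\Big\{1,\frac{\chi x}{1-x}\Big\}\,dx=1-s(\chi).$$

This proves the first inequality. For $\chi>0$,

$$s(\chi)=\int_0^{1/(1+\chi)}\Big(1-\frac{\chi x}{1-x}\Big)dx .$$

The integrand is concave and falls from $1$ to $0$, so $s(\chi)\ge1/(2+2\chi)$.

For general $f$, take $g=P_Sf$. Then $Q_g(\emptyset)=Q(\emptyset)-Q(S)$ and $\|f-g\|^2=Q(S)$. The last claim follows from (7). ∎

### A.4 Proof of Theorem 4

The algorithm evaluates $\hat J$ once at $[d]$, once for each current set $T$ with $|T|<k$, and once per trial at $R^\ell$. Each bisection adds a feature and uses at most $\lceil\log_2d\rceil$ further evaluations. This gives the stated count.

Fix $S$ with $|S|\le m$ and $Q(S)=Q_m^*$. Call $T$ *bad* if it violates (3). Call a trial a *hit* if it adds an element of $S$, and a *miss* if it adds any other feature. Put $\rho=\varepsilon/10$.

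*Step 1: for bad $T$, most of the expected increase comes from $S$.* Let $G=G_f(\tau)$. By (8) and the inequality $1-e^{-x}\ge x/(1+x)$,

$$Q(T)\ge G\ge(1-e^{-\tau/a})\,Q(T)\ge Q(T)/K .$$

Since $T$ is bad, it follows that

$$\rho G>6\,(Q_m^*+m\eta). \tag{10}$$

Let $g=P_{S\cup T}f$ and $e=\|f-g\|$. Then $e^2\le Q_m^*\le\rho G/6$. By (9), the monotonicity of $G_g$ and the choice of $\tau$,

$$\Phi_{S^c}^g(\tau)\le\frac\rho4\,G_g(\tau).$$

Using (7) twice, and then $\rho\le1/10$, we get

$$\sqrt{\Phi_{S^c}^f(\tau)}\le\frac{\sqrt\rho}{2}\big(\sqrt G+e\big)+e\le\sqrt{\rho G}\,\Big(\frac12+\frac{1+\sqrt\rho/2}{\sqrt6}\Big)\le\sqrt{\rho G}.$$

Therefore $\Phi_S^f(\tau)\ge(1-\rho)G$.

*Step 2: one trial from a bad set.* Let $w=\hat J(T)-\hat J([d])$. We have $|w-Q(T)|\le2\eta$, so (10) gives $0<w\le1.05\,Q(T)$.

Condition on the chain $R^0,\dots,R^\ell$. For each step $i$ that deletes a member of $S$, consider the possibly empty interval

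$$\big(J(R^{i-1})+\eta,\ J(R^i)-\eta\big).$$

There are at most $m$ of these intervals. Since $J$ is nondecreasing along the chain, they are disjoint and lie in $(\hat J([d]),\hat J(T))$.

Suppose that $u$ falls in the interval for step $i$. Then $\hat J(R^{i'})<u$ for all $i'<i$, and $\hat J(R^{i'})>u$ for all $i'\ge i$. Bisection therefore returns $i$, and the trial is a hit. Averaging over the chain gives

$$\mathbb P(\text{hit})\ge\frac{\Phi_S^f(\tau)-2m\eta}{w}\ge\frac{(1-\rho)G-2m\eta}{w}.$$

A feature is added only if $u<\hat J(R^\ell)$. Hence

$$\mathbb P(\text{hit})+\mathbb P(\text{miss})\le\frac{G+2\eta}{w}.$$

By (10), $4m\eta\le\rho G$. Thus $\mathbb P(\text{hit})\ge0.85\,G/w$ and $\mathbb P(\text{miss})\le2\rho G/w$. We conclude that

$$\mathbb P(\text{hit})\ge\frac{4}{5K},\qquad \mathbb P(\text{miss})\le\frac\varepsilon4\,\mathbb P(\text{hit}). \tag{11}$$

*Step 3: counting.* The bounds (11) hold conditionally on the past at every trial that starts from a bad set. There are at most $m$ hits in the whole run. Summing over trials, the expected number of trials from bad sets is at most $5mK/4$. The expected number of misses among them is at most $\varepsilon m/4$.

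Suppose that the output is bad. Then every earlier set was bad, because $Q$ is nonincreasing. Since $w>0$ for bad sets, the algorithm either performed all $N$ trials or reached $|T|=k$.

By Markov's inequality, the probability of $N$ trials from bad sets is at most $1/4$. A bad set cannot contain $S$, so a bad output of size $k$ requires at least $k-m+1>\varepsilon m$ misses. This also has probability at most $1/4$. ∎

### A.5 Proof of Theorem 5

Fix $R$, and write $\xi=k_R(\cdot,X_R)$, $\psi=\psi(Y)$ and $Z_W=\psi-W\xi$. Let $|\cdot|$ denote the Hilbert-space norm and $\operatorname{var}Z=\mathbb E|Z|^2-|\mathbb EZ|^2$. Hats denote empirical versions. The kernel ridge regression formula gives

$$\hat J(R)=\min_W\big\{\widehat{\operatorname{var}}\,Z_W+\lambda\|W\|_{\rm HS}^2\big\}.$$

Comparison with $W=0$ shows that the minimizer has norm at most $\lambda^{-1/2}$. The same bound holds for $W_R$.

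Let $\Xi_R$ be the largest norm of $(\hat{\mathbb E}-\mathbb E)\zeta$ over the five variables

$$\zeta\in\{|\psi|^2,\ \psi,\ \xi,\ \psi\otimes\xi,\ \xi\otimes\xi\}.$$

Expanding the squares gives

$$\sup_{\|W\|_{\rm HS}\le\lambda^{-1/2}}\big|\widehat{\operatorname{var}}\,Z_W-\operatorname{var}Z_W\big|\le3(1+\lambda^{-1/2})^2\,\Xi_R\le12\,\Xi_R/\lambda .$$

For every $W$, we have $\operatorname{var}Z_W\ge J(R)$. Moreover, $\operatorname{var}Z_{W_R}\le J(R)+\eta/4$ and $\lambda\|W_R\|_{\rm HS}^2\le\eta/4$. It follows that $|\hat J(R)-J(R)|\le\eta$ whenever $\Xi_R\le\eta^2/(96M^2)$.

Each of the five variables has norm at most one. Its empirical deviation therefore has mean at most $n^{-1/2}$ and bounded differences $2/n$. McDiarmid's inequality gives

$$\mathbb P\big(\Xi_R>n^{-1/2}+t\big)\le5e^{-nt^2/2}.$$

Draw the algorithm's randomness in advance, independently of the sample. The chain in each trial is then determined by the current set $T$. All possible queries thus belong to a family of at most $N(d+2)^{k+1}$ sets, and this family is independent of the sample. By a union bound and the assumption on $n$, the estimate $\hat J$ is $\eta$-accurate on the whole family with probability at least $1-\delta$.

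Finally, define $\tilde J(R)=\hat J(R)$ where this value is $\eta$-accurate, and $\tilde J(R)=J(R)$ elsewhere. Conditionally on the sample, Theorem 4 applies to $\tilde J$. The runs on $\hat J$ and $\tilde J$ coincide with probability at least $1-\delta$. ∎

### A.6 Proof of Proposition 6

We use the linear kernel on $Y$. In the first two parts, we draw $S$ uniformly among the sets of size $m$ and fix the algorithm's randomness. A bound on the average success probability then holds for some $S$. Note that $\mathbb P(S\subseteq R)\le(|R|/d)^m$ for every fixed $R$.

*Part 1.* Let the $X_j$ be independent uniform signs, and let $Y=\prod_{j\in S}X_j$. Then $J(R)=Q(R)=\mathbb 1\{S\not\subseteq R\}$. The algorithm has at most $2^L$ possible outputs. Each contains $S$ with probability at most $(2m/d)^m$.

*Part 2.* Keep the signs and the response of Part 1. Append to each feature one share of $Y$ from Shamir's scheme [25]. Choose the threshold so that any $\lfloor d/2\rfloor$ shares are independent of the signs, while any larger collection determines $Y$. Then

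$$J(R)=Q(R)=\mathbb 1\{|R|\le d/2\text{ and }S\not\subseteq R\}.$$

Run the algorithm with the answers $\mathbb 1\{|R|\le d/2\}$, which do not depend on $S$. Among its queries and its output there are at most $L+1$ sets of size at most $d/2$. Unless one of them contains $S$, the true run is identical and fails.

*Part 3.* We add noise to the exact-cover reduction of Natarajan [19]. Consider three-dimensional matching instances on $3m$ elements, each of which lies in at most three triples. Petrank [21] showed that, for some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish instances with a matching of size $m$ from those whose matchings all have size at most $(1-\varepsilon_0)m$.

Take independent standard normal variables $Z_v$ for the elements and $\xi_j$ for the triples. Set

$$Y=\sum_vZ_v,\qquad X_j=\sum_{v\in j}Z_v+\sigma\xi_j,\qquad \sigma^2=\frac{9}{\kappa-1}.$$

The incidence matrix has row and column sums at most three, so its squared operator norm is at most nine. Hence $\operatorname{cov}(X)$ has condition number at most $\kappa$. Put $\varepsilon_1=\varepsilon_0/4$ and $c=\varepsilon_0/40$.

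If $S$ is a matching of size $m$, then $J(S)\le\sigma^2m$. Since $c\kappa\ge1$, any $T$ with $Q(T)\le c\kappa Q_m^*$ satisfies

$$J(T)\le c\kappa\,J(S)\le18cm<\varepsilon_0m/2 .$$

In the other case, let $|T|\le(1+\varepsilon_1)m$, and suppose that $T$ leaves $q$ elements uncovered. Scan its triples in any order, discarding each one that meets an earlier triple. At most $3|T|-(3m-q)$ are discarded, and the rest form a matching. Therefore

$$(1-\varepsilon_0)m\ge3m-q-2|T|\ge m-q-2\varepsilon_1m ,$$

so $q\ge\varepsilon_0m/2$. The uncovered $Z_v$ are independent of $X_T$ and of the other summands of $Y$. Thus $J(T)\ge q\ge\varepsilon_0m/2$.

The value $J(T)$ is a Schur complement and can be computed exactly in polynomial time. The hypothetical algorithm would therefore distinguish the two cases with one-sided error, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
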